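# The Computational Price of Valid Heteroskedasticity Robust Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heteroskedasticity robust Wald test of $q$ restrictions is valid in finite samples when it is used with its smallest size-controlling critical value. This value is currently found by heuristic search. We show that, with many restrictions, no efficiently computable valid test of any form can match the power of this test. Unless NP $\subseteq$ BPP, every polynomial-time test that is valid under arbitrary heteroskedasticity has, in some Gaussian regressions, essentially trivial power at an alternative with noncentrality at least $q^{1-\delta}$. In the same regressions and under the same variances, the size-controlled test detects every alternative with noncentrality at least $q^{1/2+\delta}$, which is nearly the best rate for known variances. We also determine how well the critical value itself can be approximated: a closed-form valid value is within a factor $O(q^2)$ of it, and the factor $q^{2-\delta}$ is NP-hard to achieve. The designs in our lower bounds have many controls and high leverage.

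## 1 Introduction

Heteroskedasticity robust tests in the tradition of White (1980) can reject a true hypothesis much more often than their nominal level allows, and so can their bootstrap versions (Pötscher and Preinerstorfer, 2023). Pötscher and Preinerstorfer (2025), henceforth PP, propose to keep the usual statistics HC0–HC4 and to use the smallest critical value that controls size over all variance patterns. They prove that this value exists under weak conditions; for one restriction, Pötscher and Preinerstorfer (2024) give a necessary and sufficient condition.

Using the proposal requires maximizing a rejection probability over $n$ variances. The maximum is understood for some special designs; see Bakirov and Székely (2005), Ibragimov and Müller (2016), and Lau and Li (2025). For general designs PP use a heuristic search, and their Section 10 leaves guarantees for it open. This matters for validity, because a search that misses the maximum returns a critical value that is too small. Similar maximizations underlie the general methods of Dufour (2006) and Elliott et al. (2015).

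One could try to avoid the maximization by changing the test, for example through another statistic, a data-dependent critical value, or resampling. Cattaneo et al. (2018) and Anatolyev and Sølvsten (2023) provide fast procedures for many regressors and many restrictions, which are asymptotically valid under conditions on the design. The underlying question is thus broader than the performance of one algorithm. Can a test be valid for every design, quick to compute, and about as powerful as the size-controlled test?

Theorem 4.1 answers this negatively under the standard assumption NP $\not\subseteq$ BPP. It covers all polynomial-time tests, and the loss is polynomial in the number $q$ of restrictions. The size-controlled test needs noncentrality of about $\sqrt q$, whereas a polynomial-time valid test needs about $q$.

Theorem 5.1 then treats the critical value itself. It can be approximated within a factor $O(q^2)$, and the exponent 2 is optimal unless P $=$ NP. It is even NP-hard to tell whether a given HC test has size below 0.01 or above 0.99.

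Gaps between efficient and unrestricted procedures are known for other statistical problems. They are usually derived from average-case conjectures such as planted clique (Berthet and Rigollet, 2013), although Zhang et al. (2014) obtain one for sparse prediction from a worst-case assumption. We know of no earlier result of this kind for heteroskedasticity robust inference. Our proof borrows three ideas:

- Data are simulated without knowledge of a witness, as in zero-knowledge proofs (Goldreich et al., 1991).
- Bits are hidden by splitting them into random shares (Chari et al., 1999; Ishai et al., 2003).
- Consistency of local assignments is enforced by a quadratic penalty, in the spirit of Motzkin and Straus (1965) and Feige et al. (1996).

Section 2 sets up the framework and Section 3 gives some intuition. Sections 4 and 5 state the results, and Section 6 concludes. All proofs are in Appendices A–C.

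## 2 Framework

Consider the model
$$\mathbf Y=X\beta+\mathbf U,\qquad \mathbf U\sim N(0,\Sigma),$$
where $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$. The matrix $\Sigma$ ranges over the set $\mathfrak D$ of positive definite diagonal matrices. We write $P_{\mu,\Sigma}$ for the law of $\mathbf Y$ when $\mu=X\beta$.

A *testing problem* is a pair $(X,R)$, where $R$ is $q\times k$ of rank $q$. The null hypothesis is
$$\mu\in\mathfrak M_0=\{X\beta:R\beta=0\}.$$
We assume throughout that the leverages $h_{ii}$, the diagonal entries of $X(X'X)^{-1}X'$, are less than one. A test is *valid* at level $\alpha$ if its rejection probability is at most $\alpha$ for all $\mu\in\mathfrak M_0$ and $\Sigma\in\mathfrak D$.

Let $V=X(X'X)^{-1}R'$ have rows $v_i'$, and let $\hat u_i(y)$ be the least-squares residuals. The robust Wald statistic is
$$T=S'\hat\Omega^{-1}S,\qquad S(y)=R\hat\beta(y)=V'y,\qquad \hat\Omega(y)=\sum_{i=1}^n d_i\hat u_i^2(y)\,v_iv_i'.$$
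We set $T=0$ on the Lebesgue null set where $\hat\Omega$ is singular. The HC0–HC4 weights $d_i$ are, in order,
$$1,\quad n/(n-k),\quad (1-h_{ii})^{-1},\quad (1-h_{ii})^{-2},\quad (1-h_{ii})^{-\min(nh_{ii}/k,\,4)}.$$

The statistic is invariant under rescaling and under shifts by $\mathfrak M_0$. Hence the test $\{T\ge C\}$ has size
$$\operatorname{size}(C)=\sup_{\Sigma\in\mathfrak D}P_{0,\Sigma}(T\ge C).$$
Let $C_\Diamond(\alpha)$ be the smallest $C$ with $\operatorname{size}(C)\le\alpha$. We call $\{T\ge C_\Diamond(\alpha)\}$ the *size-controlled test*. [Some such $C$ exists by Theorem 5.1(a), and a smallest one then exists by Appendix A.3 of PP.]

We measure distance from the null by the noncentrality
$$\Lambda(\mu,\Sigma)=(R\beta)'(V'\Sigma V)^{-1}R\beta .$$

In computational statements $X$ and $R$ are rational. A *polynomial-time test* is a randomized algorithm that receives $(X,R)$, may read the signs and binary digits of the coordinates of $y$, and rejects or accepts. Its running time is polynomial in the encoding length of $(X,R)$ and in $|\log\|y\||$. No invariance or other structure is required of it. The assumption NP $\not\subseteq$ BPP says that NP-complete problems have no randomized polynomial-time algorithm with error probability at most $1/3$.

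Finally, $e_j$ denotes a standard basis vector and $\preceq$ the Loewner order.

## 3 Some intuition on why validity can be expensive

Suppose a test sees estimates $S$ that are somewhat larger than the residuals appear to explain. The excess may be a signal. It may also be noise, generated by a different variance pattern that produces similar-looking residuals. A valid test can reject reliably only if no such pattern exists.

We make the existence of such a pattern equivalent to the satisfiability of a Boolean circuit. We build a design in which every computation of the circuit corresponds to a family of variance patterns. Accepting computations put slightly more variance into $S$ than the others. Each wire value is represented as a product of random signs, and each sign affects the distribution of the data only weakly. Apart from the extra variance, the data therefore reveal almost nothing about which computation was used.

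A non-accepting computation together with a random signal then looks like an accepting computation with no signal. If the circuit is satisfiable, every valid test must usually accept such data. If it is not, the non-accepting computations are essentially least favorable, and the size-controlled test detects even much smaller signals. A fast valid test with comparable power would thus decide satisfiability.

## 4 Results for arbitrary valid tests

**Theorem 4.1.** *Suppose NP $\not\subseteq$ BPP. Let $0<\alpha<1$ and $0<\delta<1/4$. Let $\varphi$ be a polynomial-time test that is valid at level $\alpha$ in every testing problem. Then there are testing problems $(X,R)$ with arbitrarily large $q$, and for each of them a $\Sigma\in\mathfrak D$, such that both of the following hold.*

*(a) For each of the weights HC0–HC4, the size-controlled test at level $\alpha$ has power at least $1-\delta$ under $P_{\mu,\Sigma}$ for every $\mu\in\operatorname{span}(X)$ with*
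$$\Lambda(\mu,\Sigma)\ge q^{1/2+\delta}.$$

*(b) The test $\varphi$ has power at most $\alpha+\delta$ under $P_{\mu,\Sigma}$ for some $\mu\in\operatorname{span}(X)$ with*
$$\Lambda(\mu,\Sigma)\ge q^{1-\delta}.$$

**Remark 4.2.** *(Comparison with known variances)* For the matrices $\Sigma$ in the proof, $S$ is independent of the residuals. If $\Sigma$ were known, the problem would reduce to testing a $q$-dimensional normal mean. Uniformly high power there requires noncentrality at least of order $\sqrt q$ (see, e.g., Baraud, 2002). At these $\Sigma$, protection against all forms of heteroskedasticity therefore costs at most a factor of order $q^{\delta}$ in noncentrality. Requiring polynomial time as well costs a further factor of at least $q^{1/2-2\delta}$.

**Remark 4.3.** *(Approximately valid tests)* The proof uses validity of $\varphi$ only in the problems constructed in Appendix B, and only up to an error that vanishes as $q\to\infty$. Moreover, the level used in Part (a) can be any fixed number in $(0,1)$, unrelated to the level of $\varphi$.

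**Remark 4.4.** *(Beyond Gaussianity)* A test that is valid over a larger class of error distributions is valid in the Gaussian model, so the theorem applies to it. The size-controlled test remains valid for the Gaussian scale mixtures in Section 7.1 of PP. The gap therefore persists in that model.

**Remark 4.5.** *(Scope)* The theorem concerns general-purpose procedures, which take the design as an input. It does not say that typical designs are difficult. The designs used here and in Theorem 5.1(b) have $n-k=q$ and equal leverages $1-q/n$, which are close to one.

## 5 Results for the size and the smallest size-controlling critical value

Define
$$C^\dagger=\max_{1\le i\le n}\ v_i'\,\hat\Omega(e_i)^{+}v_i,$$
where $^+$ denotes the Moore–Penrose inverse. If all $\hat\Omega(e_i)$ are nonsingular, this is the lower bound $C^*$ in Proposition 5.5 of PP. It is computable in polynomial time. [For the possibly irrational HC4 weights, this holds up to a factor arbitrarily close to one.]

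**Theorem 5.1.** *(a) For every testing problem, all positive weights $d_i$, and every $0<\alpha<1$,*
$$C^\dagger\le C_\Diamond(\alpha)\le 32\,\alpha^{-2}q^2\,C^\dagger .$$

*(b) Fix $0<\delta<1/2$ and any of the weights HC0–HC4. Given $(X,R)$ and a rational $C>0$, it is NP-hard to distinguish*
$$\operatorname{size}(C)\le\delta\qquad\text{from}\qquad \operatorname{size}(q^{2-\delta}C)\ge1-\delta .$$

*(c) Fix $0<\alpha<1$, $\delta>0$, and any of the weights HC0–HC4. Unless P $=$ NP, no polynomial-time algorithm always returns a number between $C_\Diamond(\alpha)$ and $q^{2-\delta}C_\Diamond(\alpha)$.*

The upper bound in Part (a) is an explicit valid critical value. By Part (c), no polynomial-time search can improve the exponent in its worst-case guarantee, unless P $=$ NP. For one restriction and jackknife standard errors, Hansen (2022) has a related bound in terms of the Cauchy distribution.

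## 6 Conclusion

With many restrictions, finite-sample validity, fast computation, and the power of the size-controlled test cannot all be had for every design. Changing the statistic or bootstrapping it does not remove the conflict. A general-purpose procedure must restrict the designs or variances it covers, accept a loss of power, or sometimes run for a long time. We leave open whether a similar gap occurs when the leverages are bounded away from one, and whether the gap can be larger than in Theorem 4.1.

## Appendix A: Auxiliary results

**Lemma A.1.** *Let $W$ and $V$ be rational $n\times q$ matrices of rank $q$, with rows $w_i'$ and $v_i'$. Suppose that $W'V=0$, that $W'W$ is a multiple of $I_q$, and that all $w_i$ have the same norm. Let the columns of $X$ be a rational basis of $\operatorname{span}(W)^\perp$, and put $R=V'X$ and $\zeta=W'y$.*

*Then $h_{ii}=1-q/n$, $S=V'y$, and $\mathfrak M_0$ is the kernel of $y\mapsto(S,\zeta)$. For each of HC0–HC4, $T$ is a positive rational multiple, computable in polynomial time, of*
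$$S'\Big(\sum_i (w_i'\zeta)^2v_iv_i'\Big)^{-1}S. \tag{1}$$

**Proof:** The columns of $V$ lie in $\operatorname{span}(X)$. Hence $X(X'X)^{-1}R'=V$, and $R\beta=V'\mu$. This gives the claims about $S$ and $\mathfrak M_0$.

If $W'W=cI_q$, the residual projection is $WW'/c$. Its diagonal is constant and its trace is $q$. Thus $1-h_{ii}=q/n$ and $\hat u_i=w_i'\zeta/c$. The weights are constant in $i$: they equal $1$ for HC0, $(n/q)^2$ for HC3, and $n/q$ otherwise. $\blacksquare$

**Lemma A.2.** *(a) Let $Z_j$ be standard normal variables with arbitrary dependence, and let $\sum_j a_ja_j'=I_q$. For $t>0$, with probability at least $1-2qt$,*
$$2\sum_j Z_j^2a_ja_j'\succeq\sum_j\max(Z_j^2,t^2)\,a_ja_j' .$$
*In particular, a nonnegative quadratic form $G$ in centered Gaussian variables satisfies $\Pr(G<t^2EG/2)\le2t$.*

*(b) If $(U,Z)$ is centered Gaussian and $x>0$, then*
$$E\frac{U^2}{Z^2+x}\le EU^2\cdot E\frac1{Z^2+x}.$$

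*(c) If in addition $EZ^2>0$ and $EU^2\le a^2EZ^2$ with $a>0$, then $\Pr(|U|>t|Z|)\le a/t$ for all $t>0$.*

**Proof:** (a) Put $A=\sum_{j:|Z_j|<t}a_ja_j'$. Since $E\operatorname{tr}A\le qt$, we have $\operatorname{tr}A\le1/2$ with probability at least $1-2qt$. On this event,
$$t^2A\preceq t^2(I_q-A)\preceq\sum_jZ_j^2a_ja_j'.$$
The right-hand side of the claimed inequality is at most $\sum_jZ_j^2a_ja_j'+t^2A$, so the claim follows. For the last statement, diagonalize $G$ and take $q=1$.

(b) The function $E(U^2\mid Z)$ is nondecreasing in $Z^2$, and $(Z^2+x)^{-1}$ is decreasing in $Z^2$. Their covariance is therefore nonpositive.

(c) Write $U$ and $Z$ as linear functions of a standard normal vector in the plane. Then $|U/Z|\le a/|\sin\Theta|$ for a uniform angle $\Theta$. Finally, $\Pr(|\sin\Theta|<u)\le u$. $\blacksquare$

## Appendix B: Proofs for Section 4

Fix an integer $m>1+5/\delta$. We use Boolean circuits with $N$ gates and wire values $\pm1$. Each gate computes some function of two distinct input wires and has one output wire. Each wire is incident to between one and three gates. One gate is the output gate, and a computation *accepts* if this gate outputs $1$.

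Deciding whether an accepting computation exists is NP-complete. [Larger fan-out is removed by inserting copying gates with dummy second inputs.]

Limits are taken as $N\to\infty$. The positive constants $c,K$ depend only on $m$ and may change from line to line. All $O_P$ and $o(1)$ terms are uniform over the circuits and parameter values under consideration.

### B.1 The design

Give every wire $m$ *shares*. These are signs whose product represents the value of the wire. For each wire, assign distinct *ports* in $\{1,2,3\}$ to its incident gates.

A *block* has one coordinate $(z,o,\xi)$ for every share $z$, port $o\in\{1,2,3\}$, and sign $\xi$. It also has some idle coordinates, one of which is labeled $0$. Choose their number so that the total number $D$ of coordinates satisfies
$$6mN\le D\le KN,\qquad D+9m=\ell^2\quad\text{for an integer }\ell>0.$$

A *state* $\kappa$ consists of a gate $g$ and signs $\kappa(z)$ for the $3m$ shares of its wires, such that the three products obey the gate's rule. It is *accepting* if $g$ is the output gate and its output is $1$. Each gate has at most $8^m$ states.

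For each of its shares $z$, the state $\kappa$ *owns* the coordinate $(z,o,\kappa(z))$, where $o$ is the port of $g$ on that wire. It *opposes* the three coordinates $(z,o',-\kappa(z))$, $o'=1,2,3$. So it owns $3m$ coordinates and opposes $9m$. Define $w^\kappa,v^\kappa\in\mathbb Q^D$ by
$$
w_j^\kappa=\begin{cases}2&\kappa\text{ owns }j,\\1&\text{otherwise,}\end{cases}
\qquad
v_j^\kappa=\begin{cases}2&\kappa\text{ owns }j,\\9&\kappa\text{ opposes }j,\\1+N^{-3}&j=0\text{ and }\kappa\text{ is accepting},\\1&\text{otherwise.}\end{cases}
$$
Note that $\|w^\kappa\|=\ell$. Put $\Delta=(1+N^{-3})^2-1$, so that $2N^{-3}\le\Delta\le3N^{-3}$.

Take $B=N^{m-2}$ disjoint blocks and let $q=BD$. The observations $(w_i,v_i)\in\mathbb Q^q\times\mathbb Q^q$ are of three kinds.

1. *Main observations.* Fix an $H\times2D$ matrix of signs with orthogonal columns and $H<4D$, taken from a Sylvester–Hadamard matrix. For each block and state $\kappa$, multiply $(w^\kappa,v^\kappa)$ coordinatewise by each of the $H$ rows. Place the resulting vectors in that block, with zeros elsewhere.

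2. *Balancing observations.* For each main observation, include the $D-1$ other cyclic shifts of its $w$ within the block, each with $v=0$.

3. *Pooling observations.* Let $\Gamma=\lceil\sum_{\rm main}\|w_i\|^2\|v_i\|^2\rceil$. For every $(l,j)\in\{1,\dots,q\}^2$, include $q^3\Gamma(1+B\ell^2\mathbf 1\{l=j\})$ copies of each of $(\ell e_l,\,e_j/q)$ and $(\ell e_l,\,-e_j/q)$.

All $w_i$ have norm $\ell$. Orthogonality of the sign columns and the pairing of the pooling observations give $W'V=0$. The main and balancing observations of one state contribute $H\ell^2I_D$ to their block of $W'W$. The pooling observations contribute a multiple of $I_q$, and they ensure that $V$ has rank $q$. Thus Lemma A.1 yields a testing problem, which can be constructed in time polynomial in $N$.

Define
$$\omega=\frac{\|\zeta\|^2}{B\ell^2},\qquad \mathcal T=\sum_{j=1}^q\frac{S_j^2}{\zeta_j^2+\omega}.$$
The pooling observations contribute $2q\Gamma B\ell^4\operatorname{diag}(\zeta_j^2+\omega)$ to the matrix inverted in (1). This is at least $q\Gamma\|\zeta\|^2I_q$, while the main observations contribute at most $\Gamma\|\zeta\|^2I_q$. Hence, for a factor $c_0>0$ depending on the design and the weights,
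$$\frac{\mathcal T}{1+1/q}\le c_0T\le\mathcal T\qquad\text{whenever }\zeta\ne0. \tag{2}$$

### B.2 An inequality for one block

For standard normal $Z$ and $s\ge0$, put
$$\eta(s)=E(1+sZ^2)^{-1},\qquad\psi(s)=s\,\eta(s).$$
Then
$$\eta'(s)=-E\frac{Z^2}{(1+sZ^2)^2},\qquad \psi'(s)=E\frac1{(1+sZ^2)^2},\qquad \psi''(s)=-2E\frac{Z^2}{(1+sZ^2)^3}.$$
So $\psi$ is increasing and strictly concave. Bounding the normal density by its maximum gives $\psi(s)\le2\sqrt s$.

For nonnegative weights $p=(p_\kappa)$ on the states, define
$$\rho=\sum_\kappa p_\kappa,\qquad s_j=\sum_\kappa p_\kappa(w_j^\kappa)^2,\qquad t_j=\sum_\kappa p_\kappa(v_j^\kappa)^2,\qquad F(p)=\sum_j t_j\,\eta(s_j).$$
Also define the concave function
$$f(\rho)=(D-3mN+720m)\,\psi(\rho)+3mN\,\psi\big((1+3/N)\rho\big).$$
Let $\nu+\lambda\rho$ be its tangent at $\rho=1$. Then $\nu\ge0$, $\nu+\lambda=f(1)\le KN$, and $\lambda\ge cN$.

**Lemma B.1.** *If the circuit is unsatisfiable and $N$ is large enough, then $F(p)\le\nu+\lambda\rho$ for every $p\ge0$.*

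**Proof:** Let $\rho_g$ be the total weight of the states of gate $g$, and $A$ that of the accepting states. Let $\pi_j$ and $\pi_j^*$ be the total weights of the states that own and oppose $j$, respectively. Then
$$s_j=\rho+3\pi_j,\qquad t_j=s_j+80\pi_j^*+\Delta A\,\mathbf 1\{j=0\},\qquad\sum_j\pi_j^*=9m\rho. \tag{3}$$

Put $J=\sum_j\pi_j\pi_j^*$ and $\gamma=-\eta'(\rho)$. On $[\rho,4\rho]$ we have $-\eta'\ge\gamma/16$ and $|\psi''|\le2\gamma$. The first bound gives
$$80\sum_j\pi_j^*\eta(s_j)\le720m\,\psi(\rho)-15\gamma J.$$

Next consider a gate $g$, one of its shares $z$, and the corresponding port $o$. The coordinates $j_\pm=(z,o,\pm1)$ satisfy $\pi_{j_+}+\pi_{j_-}=\rho_g$. The bound on $\psi''$ gives
$$\psi(s_{j_+})+\psi(s_{j_-})\le\psi(\rho)+\psi(\rho+3\rho_g)+18\gamma\,\pi_{j_+}\pi_{j_-}.$$
There are $3mN$ such pairs. They are disjoint, and all other coordinates have $s_j=\rho$. Since $\pi^*_{j_\pm}\ge\pi_{j_\mp}$, the products $\pi_{j_+}\pi_{j_-}$ sum to at most $J/2$. Adding the bounds and using $\eta\le1$, we obtain
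$$F(p)\le f(\rho)-3m\Big[N\psi\big((1+3/N)\rho\big)-\sum_g\psi(\rho+3\rho_g)\Big]-6\gamma J+\Delta A. \tag{4}$$
The bracket is nonnegative by concavity, and $f(\rho)\le\nu+\lambda\rho$. It remains to absorb the term $\Delta A\le3N^{-3}\rho$ when $A>0$.

*Case 1: $\rho\notin[1/2,2]$.* Strict concavity gives
$$\nu+\lambda\rho-f(\rho)\ge\psi(1)+\psi'(1)(\rho-1)-\psi(\rho)\ge c(1+\rho).$$
This exceeds $\Delta A$ for large $N$.

*Case 2: $\rho\in[1/2,2]$ and some $\rho_g<\rho/(2N)$.* Since $\psi''\le-c$ on $[1/2,8]$, the bracket in (4) is at least
$$c\sum_g(\rho_g-\rho/N)^2\ge cN^{-2}.$$
This again exceeds $\Delta A$ for large $N$.

*Case 3: $\rho\in[1/2,2]$ and all $\rho_g\ge\rho/(2N)$.* For the output gate, select an accepting state of weight at least $8^{-m}A$. For every other gate, select a state of weight at least $8^{-m}/(4N)$.

If the selected states agreed on all common shares, they would describe an accepting computation. So two of them disagree on some share. One of these owns a coordinate that the other opposes, and hence $J$ is at least the product of their weights. As $A\le2$, this yields $J\ge cAN^{-2}$. Since $\gamma\ge-\eta'(2)$, we get $6\gamma J\ge\Delta A$ for large $N$. $\blacksquare$

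### B.3 The critical value

**Lemma B.2.** *If the circuit is unsatisfiable, then*
$$\sup_{\Sigma\in\mathfrak D}P_{0,\Sigma}\big(\mathcal T\ge Bf(1)+N^2\sqrt B\big)\to0 .$$
*Consequently, $c_0C_\Diamond(\alpha)\le Bf(1)+N^2\sqrt B$ for large $N$.*

**Proof:** Assign each observation to the block that supports its $w_i$. Let $\tau_b$ be the total error variance in block $b$. By scale invariance we may assume $\sum_b\tau_b=B$. Put
$$\omega_b=\sum_{j\in b}\zeta_j^2/(B\ell^2).$$
Then $E\omega_b=\tau_b/B$ and $E\omega=1$. By Markov's inequality and Lemma A.2(a), both $\omega$ and $1/\omega$ are $O_P(1)$.

Let $\tilde S$ be the contribution of the main observations to $S$. For $x>0$, set
$$Y_b(x)=\sum_{j\in b}\frac{\tilde S_j^2}{\zeta_j^2+x}.$$
The pairs $(Y_b(\cdot),\omega_b)$ are independent across blocks.

Let $p^b_\kappa$ be the total variance of the $H$ main observations of state $\kappa$ in block $b$. For $j\in b$,
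$$\operatorname{Var}\tilde S_j=t_j(p^b),\qquad \operatorname{Var}\zeta_j\ge s_j(p^b),\qquad \sum_\kappa p^b_\kappa\le\tau_b.$$
Lemmas A.2(b) and B.1 therefore give, for every nonrandom $x>0$,
$$EY_b(x)\le F(p^b/x)\le\nu+\lambda\tau_b/x. \tag{5}$$

Call a block *heavy* if $\tau_b>N$ and *light* otherwise. Subscripts $\mathrm h$ and $\mathrm l$ denote sums over the heavy and light blocks.

*Light blocks.* Put $\Xi(x)=\sum_{\rm light}(Y_b(x)-EY_b(x))$. We have $t_j(p^b)\le81\tau_b$ and $\sum_{\rm light}\tau_b^2\le NB$. By independence,
$$\big(E\,\Xi'(x)^2\big)^{1/2}\le KD\sqrt{NB}\,x^{-2}.$$
Since $\Xi(\infty)=0$, integration gives
$$E\sup_{x\ge x_0}|\Xi(x)|\le KN^{3/2}\sqrt B/x_0\qquad(x_0>0).$$
Hence $\Xi(\omega)=O_P(N^{3/2}\sqrt B)$.

Moreover, $\operatorname{Var}(B\omega_b)\le2\tau_b^2$, so $\tau_{\rm l}=B\omega_{\rm l}+O_P(\sqrt{NB})$. Using (5) and $\nu\ge0$, we obtain
$$\sum_{\rm light}Y_b(\omega)\le B\nu+\lambda B\,\omega_{\rm l}/\omega+O_P(N^{3/2}\sqrt B). \tag{6}$$

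*Heavy blocks.* Suppose there are any. Each satisfies
$$EY_b(1)\le F(p^b)\le81D\,\psi(\tau_b)\le162D\,\tau_b/\sqrt N.$$
Since $Y_b(\omega)\le\max(1,1/\omega)Y_b(1)$, it follows that $\sum_{\rm heavy}Y_b(\omega)=O_P(\sqrt N\tau_{\rm h})$. Lemma A.2(a) gives $\tau_{\rm h}/(B\omega_{\rm h})=O_P(1)$. As $\lambda\ge cN$, with probability tending to one,
$$\sum_{\rm heavy}Y_b(\omega)\le\lambda B\,\omega_{\rm h}/\omega. \tag{7}$$

Adding (6) and (7) shows that $\tilde{\mathcal T}=\sum_bY_b(\omega)$ satisfies
$$\tilde{\mathcal T}\le Bf(1)+O_P(N^{3/2}\sqrt B).$$
In particular, $\tilde{\mathcal T}=O_P(q)$.

Only pooling observations contribute to $S-\tilde S$, so $E\|S-\tilde S\|^2\le B/q^2$. The triangle inequality gives
$$\sqrt{\mathcal T}\le\sqrt{\tilde{\mathcal T}}+\|S-\tilde S\|/\sqrt\omega,$$
and hence $\mathcal T\le\tilde{\mathcal T}+O_P(1)$. This proves the first claim. The second follows from (2). $\blacksquare$

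### B.4 Power of the size-controlled test

An *encoding* of a computation is a diagonal matrix $\Sigma$ obtained as follows. In each block, choose shares whose products are the wire values of the computation. They determine one state for each gate. Give variance $1/(NH)$ to each main observation of these $N$ states. Give variance zero to all other observations.

Under an encoding, orthogonality of the sign columns makes all $2q$ coordinates of $(S,\zeta)$ independent. Their variances are $t_j$ and $s_j$ from (3), with
$$\rho=1,\qquad\pi_j\in\{0,1/N\},\qquad\pi_j^*\le3/N,\qquad\pi_j\pi_j^*=0. \tag{8}$$
For a non-accepting computation, $A=0$, and substitution gives $F(p)=f(1)$ in every block. For an accepting computation, $A=1/N$.

Encodings are singular, so we perturb them to obtain elements of $\mathfrak D$.

**Lemma B.3.** *Suppose the circuit is unsatisfiable and $N$ is large enough. For every encoding $\Sigma$ and all sufficiently small $\varepsilon>0$, the matrix $\Sigma_\varepsilon=\Sigma+\varepsilon I_n$ has property (a) of Theorem 4.1 and satisfies*
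$$I_q\preceq V'\Sigma_\varepsilon V\preceq82I_q .$$

**Proof:** The matrix inequalities follow from $1\le t_j\le81$.

Work first under $\Sigma$. Write $\theta=R\beta$ and $S=\theta+S^0$. Then $\omega=1+O_P(q^{-1/2})$ and
$$\mathcal T=\sum_j\frac{(S_j^0)^2}{\zeta_j^2+\omega}+2\sum_j\frac{\theta_jS_j^0}{\zeta_j^2+\omega}+\sum_j\frac{\theta_j^2}{\zeta_j^2+\omega}.$$

With $\omega$ replaced by $1$, the first sum has mean $Bf(1)=O(q)$ and variance $O(q)$. So the first sum equals $Bf(1)+O_P(\sqrt q)$. Conditioning on $\zeta$ shows that the second sum is $O_P(\|\theta\|)$. By the Cauchy–Schwarz inequality, the third is at least
$$\frac{\|\theta\|^4}{\sum_j\theta_j^2(\zeta_j^2+\omega)},$$
whose denominator has mean at most $5\|\theta\|^2$.

By (2) and Lemma B.2, the test rejects whenever $\mathcal T\ge Bf(1)+KN^2\sqrt B$. Its power therefore tends to one uniformly over $\|\theta\|^2\ge N^3\sqrt B$.

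The law of $(S,\zeta)$ under $\Sigma$ is a nondegenerate Gaussian. For small $\varepsilon$, passing to $\Sigma_\varepsilon$ changes it arbitrarily little in total variation, uniformly in $\theta$. Finally, $\Lambda(\mu,\Sigma_\varepsilon)\ge q^{1/2+\delta}$ implies
$$\|\theta\|^2\ge N^{(m-1)(1/2+\delta)}\ge N^{m/2+2}=N^3\sqrt B .\qquad\blacksquare$$

### B.5 Two mixtures and the proof of the theorem

A *random encoding* of a computation chooses the shares uniformly subject to their products, independently across wires and blocks. Let $\Pi_0$ be the orthogonal projection onto $\mathfrak M_0$, and draw $\mu_0\sim N(0,q^2\Pi_0)$ independently. We define two mixtures of the laws $N(\mu,\Sigma)$.

- For $\mathbb P_0$, let $\Sigma$ be a random encoding of a given accepting computation, and let $\mu=\mu_0$.
- For $\mathbb P_1$, let $\Sigma$ be a random encoding of a given non-accepting computation, and let $\mu=\mu_0+V(V'V)^{-1}\theta$. The vector $\theta$ is drawn independently. It has an independent $N(0,\Delta/N)$ entry at coordinate $0$ of each block and zeros elsewhere.

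Let $\mathbb P_0^\varepsilon$ and $\mathbb P_1^\varepsilon$ be the same mixtures with $\Sigma_\varepsilon$ in place of $\Sigma$.

Given the shares, $y$ is a nondegenerate Gaussian under both $\mathbb P_0$ and $\mathbb P_1$. Indeed, $\mu_0$ gives positive variance to every linear form that does not vanish on $\mathfrak M_0$, and the remaining forms are functions of $(S,\zeta)$. There are finitely many choices of shares. Hence $\mathbb P_i^\varepsilon\to\mathbb P_i$ in total variation as $\varepsilon\to0$.

**Lemma B.4.** *If the circuit has both an accepting and a non-accepting computation, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is $O(1/N)$.*

**Proof:** We first compare the laws of $(S,\zeta)$. Under both mixtures, the coordinates belonging to different wires or different blocks are independent. They are also independent of the idle coordinates.

The idle coordinates have the same law in both cases. In particular, the entry of $S$ at coordinate $0$ of a block is $N(0,1+\Delta/N)$. Its excess variance comes from the errors under $\mathbb P_0$ and from $\theta$ under $\mathbb P_1$.

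Now fix a wire and a block. Each share $z$ of the wire has twelve associated variables $(S_j,\zeta_j)$, where $j=(z,\cdot,\cdot)$. Their conditional law depends only on the value $\pm1$ of that share; call it $Q_\pm$. Put
$$\bar Q=(Q_++Q_-)/2,\qquad \tilde Q=(Q_+-Q_-)/2.$$
By (3) and (8), $Q_+$ and $Q_-$ are products of centered normal laws with variances $1+O(1/N)$. Thus $\tilde Q$ has total variation norm at most $K/N$.

Suppose the shares $\xi_1,\dots,\xi_m$ are uniform subject to having product $x$. The product over any nonempty proper subset of them has mean zero. The wire's variables therefore have law
$$E\bigotimes_{a=1}^m(\bar Q+\xi_a\tilde Q)=\bar Q^{\otimes m}+x\,\tilde Q^{\otimes m}.$$
Changing $x$ changes this law by at most $(K/N)^m$ in total variation. There are at most $3NB=3N^{m-1}$ pairs of a wire and a block. So the two laws of $(S,\zeta)$ are within $O(1/N)$ of each other.

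By Lemma A.1, the same holds for the laws of $(I_n-\Pi_0)y$. The remaining component is $\Pi_0y=\mu_0+\Pi_0\mathbf U$. Conditionally on everything except $\mu_0$, its law is within $\|\mathbf U\|/q$ of the law of $\mu_0$. Under either mixture, replacing this component by $\mu_0$ thus costs at most $E\|\mathbf U\|/q\le\sqrt B/q=O(1/N)$. $\blacksquare$

**Proof of Theorem 4.1:** Suppose the conclusion fails for $\varphi$. Then the following holds in every problem with sufficiently large $q$. Whenever $\Sigma\in\mathfrak D$ has property (a), the power of $\varphi$ exceeds $\alpha+\delta$ at every $\mu$ with $\Lambda(\mu,\Sigma)\ge q^{1-\delta}$. We use this to decide circuit satisfiability.

Circuits of bounded size are handled by enumeration. Given a larger circuit, evaluate it on an arbitrary input. If it accepts, report that it is satisfiable. Otherwise, construct $(X,R)$ and form $\mathbb P_1$ from the computation just obtained.

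*Suppose the circuit is satisfiable.* Each $\mathbb P_0^\varepsilon$ is a mixture of null distributions, so $\varphi$ rejects with probability at most $\alpha$ under it. Let $\varepsilon\to0$ and apply Lemma B.4. This gives
$$\mathbb P_1(\varphi\text{ rejects})\le\alpha+o(1).$$

*Suppose the circuit is unsatisfiable.* For small $\varepsilon$, Lemma B.3 shows that every covariance matrix in the mixture $\mathbb P_1^\varepsilon$ has property (a). In this mixture $R\beta=\theta$, and $\|\theta\|^2$ is distributed as $(\Delta/N)\chi^2_B$. So, with mixing probability tending to one,
$$\Lambda(\mu,\Sigma_\varepsilon)\ge\|\theta\|^2/82\ge N^{m-6}/82\ge q^{1-\delta}.$$
The last inequality holds for large $N$ because $q\le KN^{m-1}$ and $(m-1)\delta>5$. Letting $\varepsilon\to0$ gives
$$\mathbb P_1(\varphi\text{ rejects})\ge\alpha+\delta-o(1).$$

Sampling from $\mathbb P_1$ requires no accepting computation. Given the shares, $y$ is Gaussian with a positive definite rational covariance matrix that is computable in polynomial time. With probability $1-o(1)$, the quantity $|\log\|y\||$ is polynomially bounded. The polynomially many leading digits available to $\varphi$ can be generated in polynomial time with total variation error $o(1)$.

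Run $\varphi$ on a sufficiently large constant number of independent simulated samples. Report that the circuit is satisfiable if the rejection frequency is below $\alpha+\delta/2$. This is a randomized polynomial-time algorithm with error probability at most $1/3$, contradicting NP $\not\subseteq$ BPP. $\blacksquare$

## Appendix C: Proofs for Section 5

**Proof of Theorem 5.1(a):** We have $\hat\Omega(e_i)\succeq d_i(1-h_{ii})^2v_iv_i'$, so $v_i$ lies in the range of $\hat\Omega(e_i)$. Hence $C^\dagger$ is the smallest number such that
$$v_iv_i'\preceq C^\dagger\hat\Omega(e_i)\qquad\text{for all }i. \tag{9}$$

Let $0<C<C^\dagger$. There are $i$ and $u$ for which $(u'S(y))^2>C\,u'\hat\Omega(y)u$ at $y=e_i$. This inequality defines an open cone containing $\pm e_i$, and $T>C$ almost everywhere on that cone. The probability of the cone tends to one as $\Sigma\to e_ie_i'$. Thus $\operatorname{size}(C)=1$, which proves the lower bound.

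For the upper bound, fix $\Sigma=\operatorname{diag}(\sigma_i^2)\in\mathfrak D$. Multiplying $R$ by a nonsingular matrix changes neither $T$ nor $C^\dagger$. So we may assume
$$E\hat\Omega=\sum_i\sigma_i^2\hat\Omega(e_i)=I_q.$$
Then (9) gives $\operatorname{Cov}(S)\preceq C^\dagger I_q$. Standardizing the residuals, write $\hat\Omega=\sum_jZ_j^2a_ja_j'$ with $\sum_ja_ja_j'=I_q$.

Let $0<t<1$. Apply the Cauchy–Schwarz inequality to $u'S=\sum_j(u'a_j)(a_j'S)$. On the event of Lemma A.2(a), this gives
$$T=\sup_{u\ne0}\frac{(u'S)^2}{u'\hat\Omega u}\le2\sum_j\frac{(a_j'S)^2}{\max(Z_j^2,t^2)}.$$
Joint normality implies
$$E[(a_j'S)^2\mid Z_j]\le C^\dagger\|a_j\|^2\max(1,Z_j^2).$$
Furthermore,
$$E\frac{\max(1,Z_j^2)}{\max(Z_j^2,t^2)}\le\sqrt{2/\pi}\,\Big(\frac2t-1\Big)+\Pr(|Z_j|>1)\le\frac2t .$$
Since $\sum_j\|a_j\|^2=q$, Markov's inequality yields
$$P_{0,\Sigma}(T\ge C)\le2qt+\frac{4qC^\dagger}{tC}.$$
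For $t=\alpha/(4q)$ and $C=32\alpha^{-2}q^2C^\dagger$, the right-hand side equals $\alpha$. $\blacksquare$

**Proof of Theorem 5.1(b):** We use the following result of Zuckerman (2007), which derandomizes a theorem of Håstad (1999). For every $0<\epsilon<1/2$, it is NP-hard to distinguish graphs on $q$ vertices with independence number $\iota\le q^\epsilon$ from those with $\iota\ge q^{1-\epsilon}$.

Given a graph on $\{1,\dots,q\}$, put $b=q^2$. For each vertex $l$, create a group of observations with $w_i=e_l$. Their vectors $v_i$ are:

- one copy of $e_l$ and $b$ copies of $-e_l/b$;
- for every neighbor $j$ of $l$, $b^3$ copies of each of $e_j/b$ and $-e_j/b$;
- enough zero vectors, and at least one, to give all groups the same size.

The vectors $v_i$ in each group sum to zero, so Lemma A.1 applies. Up to a known factor, which can be absorbed into $C$, the statistic is
$$T=\sum_{j=1}^qT_j,\qquad T_j=\frac{S_j^2}{(1+1/b)\zeta_j^2+2b\sum_{l\sim j}\zeta_l^2},$$
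where $l\sim j$ denotes adjacency. We claim that, for $C\ge1$,
$$1-\exp\Big(-\frac{\iota}{6\sqrt C}\Big)\le\operatorname{size}(C)\le\frac{5\iota}{\sqrt C}. \tag{10}$$

For the upper bound, fix $\Sigma\in\mathfrak D$ and put $s_l=\operatorname{Var}\zeta_l$. Then
$$\operatorname{Var}S_j\le s_j+b^{-2}\sum_{l\sim j}s_l.$$
The set $I=\{j:s_j>s_l\text{ for all }l\sim j\}$ is independent. For $j\in I$, we have $\operatorname{Var}S_j\le2s_j$ and $T_j\le S_j^2/\zeta_j^2$. For $j\notin I$, choose a neighbor $l$ with the largest $s_l$. Then $\operatorname{Var}S_j\le2s_l$ and $T_j\le S_j^2/(2b\zeta_l^2)$.

By Lemma A.2(c), $\Pr(T_j>x)\le a_j/\sqrt x$, where $a_j=\sqrt2$ for $j\in I$ and $a_j=1/q$ otherwise. Integration gives $E\min(T_j,C)\le2a_j\sqrt C$. Therefore
$$P_{0,\Sigma}(T\ge C)\le\frac1C\sum_jE\min(T_j,C)\le\frac{2(\sqrt2\,\iota+1)}{\sqrt C}\le\frac{5\iota}{\sqrt C}.$$

For the lower bound, let $I$ be a largest independent set. In each group $j\in I$, give unit variance to the observation with $v_i=e_j$ and to one observation with $v_i=0$. Let all other variances tend to zero.

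The variables $T_j$, $j\in I$, then converge jointly in distribution to independent copies of
$$\frac{Z_1^2}{(1+1/b)(Z_1+Z_2)^2}\ \ge\ \frac{(1+L)^2}{8}.$$
Here $Z_1,Z_2$ are independent standard normal, and $L=(Z_1-Z_2)/(Z_1+Z_2)$ is standard Cauchy. By symmetry and unimodality of its density,
$$\Pr\big(|1+L|>\sqrt{8C}\big)\ge\Pr\big(|L|>\sqrt{8C}\big)\ge\frac1{6\sqrt C}.$$
Since $T\ge\max_{j\in I}T_j$, the lower bound in (10) follows.

Now take $\epsilon=\delta/6$ and $C=\lceil q^{3\epsilon}\rceil$. If $\iota\le q^\epsilon$, then (10) gives
$$\operatorname{size}(C)\le5q^{-\epsilon/2}.$$
If $\iota\ge q^{1-\epsilon}$, it gives
$$\operatorname{size}(q^{2-\delta}C)\ge1-\exp(-q^{\epsilon/2}/9).$$
For large $q$, these are the two cases in the statement. $\blacksquare$

**Proof of Theorem 5.1(c):** We may assume $\delta<\min(\alpha,1-\alpha)$. In the first case of Part (b), $C_\Diamond(\alpha)\le C$, so the algorithm returns at most $q^{2-\delta}C$. In the second case, $C_\Diamond(\alpha)>q^{2-\delta}C$, so it returns more. It would therefore distinguish the two cases. $\blacksquare$
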